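# Every Similarity Graph Is Made of Wedges: Almost Linear Two-Hop Spanners for Arbitrary Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The list of all pairs of vectors with cosine similarity above a small threshold $\tau$ can be far larger than the vectors themselves. The WHIMP algorithm of Sharma, Seshadhri and Goel draws this list from the wedges (paths of length two) of a sparse non-negative input. We ask whether the list always has wedges of its own, whatever vectors produced it.

It does. For any $n$ real unit vectors and any integer $k\ge1$, put $t=\tau^{4k+4}$. We construct a graph on the vectors with $O(t^{-1}n^{1+1/k}\log n)$ edges, each of absolute cosine at least $t$, in which every pair of absolute cosine at least $\tau$ is within two hops. For arbitrary vectors, earlier constructions use $n^{2-O(\tau)}$ edges, however small $t$ is. A matching lower bound shows that the optimal size for fixed thresholds is $n^{1+\Theta(\log\tau/\log t)}$. The algorithm is a greedy peeling procedure, and its analysis rests on a new spectral inequality for correlation matrices.

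## 1. Introduction

Recommendation systems need, for each user, the other users of high cosine similarity. Sharma, Seshadhri and Goel [1] observe that a cosine of $0.2$ already counts as high, and that hashing performs poorly at such values. Their algorithm WHIMP samples wedges of the input matrix [2] and filters the endpoints with SimHash [3]. They call its communication near optimal because it is comparable to the output.

But the output is itself a burden. On the Twitter graph it is more than a tenth of a 287TB shuffle, for an input on the order of a terabyte [1]. One would rather store a few wedge centers per user and regenerate pairs on demand. Coordinates are natural centers for sparse non-negative vectors. They are useless for dense embeddings, where every two vectors share every coordinate. This raises a question about the thresholded Gram matrix itself.

*Can the similar pairs of any set of vectors be covered by the wedges of an almost linear graph, all of whose edges are still somewhat similar?*

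### 1.1 Problem Statement

Let $v_1,\dots,v_n$ be real unit vectors, and let $G_{ab}=\langle v_a,v_b\rangle$. Call $a$ and $b$ *$\tau$-similar* if $|G_{ab}|\ge\tau$. When inner products are non-negative, this is the definition in [1].

**Problem 1.1.** *Given $0<t<\tau<1$, find a sparse graph on $[n]$ in which every edge is $t$-similar, and every two distinct $\tau$-similar vertices are joined by an edge or a wedge.*

Following Carey et al. [4], we call such a graph a *$(\tau,t)$ two-hop spanner*. The condition on edges rules out a single star. As we show below, it also forces a fixed fraction of the wedges to have correlated endpoints.

### 1.2 Challenges

**No triangle inequality:** If $\log(1/|G_{ab}|)$ were a metric, sparse covers [5] would give about $n^{1+1/k}$ edges with $t=\tau^{O(k)}$. It is far from a metric, since two vectors can be $0.7$-similar to a third and orthogonal to each other.

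**Cancellation:** With signed coordinates, a large shared coordinate does not imply any similarity. Moreover, each wedge we use must close a triangle of nonzero inner products.

### 1.3 Why previous approaches fail

**Locality sensitive hashing:** The closest work is that of Har-Peled, Indyk and Sidiropoulos [6] and the Stars algorithm [4]. Both place a star on each hash bucket, and a hash family of exponent $\rho$ gives about $n^{1+\rho}$ edges. In the standard frameworks, including the data-dependent one, separating cosine $\tau$ from cosine $0$ in high dimension forces $\rho\ge\frac{1-\tau}{1+\tau}-o(1)$ [7]. At $\tau=0.2$ this means $n^{5/3}$ edges, and SimHash gives $n^{1.83}$ [1]. The exponent tends to $2$ as $\tau\to0$, and lowering $t$ does not remove the barrier.

**Coordinate sampling:** For vectors with non-negative *coordinates*, weighted MinHash [8] on the squared entries has collision probability between $G_{ab}^2/4$ and $G_{ab}$. For $\tau\le1/2$, Stars then gives $n^{1+O(\log\tau/\log t)}$ edges. So that special case of our upper bound follows from known tools. With signs, orthogonal vectors can collide with probability one.

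**Other spanners:** The $(1+\varepsilon)$-spanners of Andoni and Zhang [9] have $n^{2-\mathrm{poly}(\varepsilon)}$ edges. A classical graph spanner of the similarity graph has $n^{1+1/k}$ edges, but uses $2k-1$ hops.

**Sketches and listing:** SimHash sketches are compact, but finding one user's neighbors from them takes a scan of all users. Algorithms for large entries of signed products [10, 11, 12] return the explicit list that we wish to avoid storing.

### 1.4 Results

We give an algorithm, WHELP (Wedges and HashEs by Local Peeling), for Problem 1.1.

**Almost linear size:** WHELP uses $O(t^{-1}n^{1+1/k}\log n)$ edges with $t=\tau^{4k+4}$. For $k=2$ one may take $t=\tau^2/2$. Thus $\tau=0.2$ and $t=0.02$ already allow $O(n^{3/2}\log n)$ edges.

**Optimality:** The tradeoff is tight up to a constant factor in $1/k$, even for non-negative vectors. The absolute value in the definition cannot be dropped.

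**Running time:** Given the entries of $G$ of magnitude at least $t$, the construction takes $O(t^{-3}n^{3/k}\log^2n)$ time per entry.

These are asymptotic results. The constants are large, and we report no experiments.

## 2. Problem Formulation

Assume $n\ge2$. Let $N_t(c)=\{a:|G_{ca}|\ge t\}$, which contains $c$. Let $m_t=\sum_c|N_t(c)|$ be the size of the thresholded Gram matrix.

An $n\times n$ matrix $P$ is *$\tau$-supported* if it is symmetric and entrywise non-negative, and $P_{ab}=0$ whenever $|G_{ab}|<\tau$. We write $P[S]$ for $P$ with all rows and columns outside $S$ set to zero.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use four standard facts.

- **(F1)** $\|ZW^T\|_*\le\|Z\|_F\|W\|_F$.
- **(F2)** Every $Y$ factors as $ZW^T$ with $\|Z\|_F^2=\|W\|_F^2=\|Y\|_*$ and $\|ZZ^T\|_F=\|Y\|_F$. (Take $Z=U\Sigma^{1/2}$ and $W=V\Sigma^{1/2}$ from the SVD.)
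- **(F3)** If $|X_{ab}|\le X'_{ab}$ for all $a,b$, then $\|X\|\le\|X'\|$.
- **(F4)** A symmetric non-negative $P$ has a non-negative unit vector $\phi$ with $P\phi=\|P\|\phi$.

## 3. High Level Description

WHELP builds a sequence of hash functions, each mapping every vector to a $t$-similar vector. In a round, each center $c$ takes the largest set of unclaimed vectors in $N_t(c)$ that keeps a $\beta$ fraction of each member's uncovered pairs. If a round claims little, the leftover graph is large but looks sparse inside every $N_t(c)$. The main work is to show that no graph of similar pairs behaves this way.

Think of a matrix $Y$ of trace norm one as a fractional clustering. A partition into $R$ equal clusters has $\|Y\|_F^2=1/R$. Begin with one cluster. Mask row $c$ by the similarities to $c$, take one step in the graph, and mask again. If every neighborhood is sparse, this sharply reduces $\|Y\|_F$. Yet a sum-of-squares identity shows that $Y$ keeps a good part of its mass on the edges. We refactor $Y$ by the SVD and repeat, so we never need similarity to persist along a long path. After $O(k)$ moves there would be more than $n$ clusters.

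The use of walks to find small non-expanding sets, and to pass from local to global correlation, is inspired by [13, 14]. Suppressing small inner products by tensor powers is a known device [10, 15], as is bounding a spectral norm through a peeling order [16]. To our knowledge, the masked iteration and the resulting inequality (Lemma 5.2) are new.

## 4. The significance of the main theorem

**Theorem 4.1.** *Let $0<\tau<1$, let $k\ge1$ be an integer, and let $t=\tau^{4k+4}$. If $k=2$, one may instead take $t=\tau^2/2$. Set*
$$\beta=\frac{t}{1024\,n^{1/k}},\qquad L=\lceil8\beta^{-1}\ln n\rceil=O(t^{-1}n^{1/k}\log n).$$
*For any $n$ unit vectors, WHELP deterministically outputs maps $h_1,\dots,h_L:[n]\to[n]$ with the following properties.*

- *[Centers:] Every $a$ is $t$-similar to every $h_i(a)$.*
- *[Recall:] If $a$ and $b$ are $\tau$-similar, then $h_i(a)=h_i(b)$ for some $i$.*
- *[Precision:] In every bucket $S=h_i^{-1}(c)$, at least a $t^2/2$ fraction of $S\times S$ is $(t^2/2)$-similar.*

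*In particular, the pairs $\{a,h_i(a)\}$ with $h_i(a)\ne a$ form a $(\tau,t)$ two-hop spanner with at most $nL$ edges.*

Storage and recall are guaranteed for each user. Store with each vector its $L$ centers and an $O(\tau^{-2}\log n)$-bit SimHash. With high probability these sketches estimate all cosines to within $\tau/4$ [1, Lemma 5.1], and that proof does not use non-negativity. Scan the buckets of $a$, keeping estimates of magnitude at least $\tau/2$. This returns every $\tau$-similar vector and only $(\tau/4)$-similar ones, which is the guarantee of WHIMP. By the precision property, the scans of all users together touch at most $2Lt^{-2}m_{t^2/2}$ wedges.

The theorem applies to every positive semidefinite kernel with unit diagonal. For the Gaussian kernel and $\tau=1/e$, it covers pairs at distance at most $1$ using edges of length $O(\sqrt k)$. This recovers the Euclidean tradeoff of [6].

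**Theorem 4.2.** *Let $0<t<\tau<1$ and $\alpha=\log\tau/\log t$.*

*(a) For every power of two $n\ge2$, there are $n$ non-negative unit vectors for which every $(\tau,t)$ two-hop spanner has at least $n^{1+\alpha/45}/4-n/2$ edges.*

*(b) For infinitely many $n$, there are $n$ unit vectors for which joining all pairs with $G_{ab}\ge0.2$ within two hops, using only edges with $G_{ab}\ge0$, takes $\Omega(n^{1+1/222})$ edges.*

Let $\rho^*(\tau,t)$ be the infimum of the $\rho$ for which $O(n^{1+\rho})$ edges always suffice in Problem 1.1. The two theorems give
$$\frac1{45}\cdot\frac{\log\tau}{\log t}\ \le\ \rho^*(\tau,t)\ \le\ 12\cdot\frac{\log\tau}{\log t}.$$
The upper bound is trivial if $\alpha>1/12$. Otherwise take $k=\lfloor1/(4\alpha)\rfloor-1\ge1/(12\alpha)$, so that $\tau^{4k+4}\ge t$. Up to a constant factor in $\rho^*$, signed vectors therefore compress as well as non-negative ones.

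## 5. The WHELP algorithm

> **Round$(F)$**, for a $\tau$-supported $F$ with zero diagonal:
>
> 1. For each $a$, let $d_a=\sum_bF_{ab}$ and $h(a)=a$. Mark $a$ *free* if $d_a>0$.
> 2. For each $c\in[n]$, in any order:
>    - (a) Let $S$ be the set of free vertices in $N_t(c)$.
>    - (b) While some $a\in S$ has $\sum_{b\in S}F_{ab}<\beta d_a$, remove $a$ from $S$.
>    - (c) For each remaining $a\in S$, set $h(a)=c$ and change its mark to *claimed*.
> 3. Return $h$.
>
> **WHELP:**
>
> 1. Let $F$ be the $0/1$ adjacency matrix of the distinct $\tau$-similar pairs.
> 2. For $i=1,\dots,L$: let $h_i=\mathrm{Round}(F)$, and set $F_{ab}=0$ whenever $h_i(a)=h_i(b)$.

The first two lemmas share a setting. Let $P$ be an $n\times n$ symmetric non-negative matrix with $\|P\|=1$. Let $M_{ab}=\langle u_a,u_b\rangle$ for unit vectors $u_a$, and suppose $|M_{ab}|\ge\delta>0$ whenever $P_{ab}>0$. Define
$$\Lambda_c=\mathrm{diag}(|M_{c1}|,\dots,|M_{cn}|),\qquad\lambda=\max_c\|\Lambda_cP\Lambda_c\|,\qquad s(Y)=\sum_{a,b}P_{ab}|Y_{ab}|.$$

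**Lemma 5.1.** *If $\|Y\|_*\le1$ and $s(Y)>0$, there is a matrix $Y'$ with*
$$\|Y'\|_*\le1,\qquad s(Y')\ge\delta^2s(Y),\qquad\|Y'\|_F\le\frac{\lambda}{\delta\,s(Y)}\|Y\|_F.$$

*Proof.* Factor $Y=ZW^T$ as in (F2), with rows $z_a$ and $w_b$. Put
$$Q_{ab}=P_{ab}\,\mathrm{sgn}(Y_{ab}M_{ab}),\qquad y_b=\sum_aQ_{ab}\,z_a\otimes u_a,\qquad\sigma=\Big(\sum_b\|y_b\|^2\Big)^{1/2}.$$
Since $\sum_b\|w_b\otimes u_b\|^2\le1$, Cauchy–Schwarz gives
$$\sigma\ \ge\ \sum_b\langle y_b,w_b\otimes u_b\rangle=\sum_{a,b}Q_{ab}Y_{ab}M_{ab}\ \ge\ \delta\,s(Y).\tag{1}$$
Define
$$Y'_{cb}=\sigma^{-1}M_{cb}\,\langle z_c\otimes u_c,\ y_b\rangle.$$

*Trace norm.* We have $Y'_{cb}=\langle z_c\otimes u_c\otimes u_c,\ \sigma^{-1}y_b\otimes u_b\rangle$. Each of these two families has total squared norm at most $1$. So $\|Y'\|_*\le1$ by (F1).

*Mass on the edges.* Using $|Q_{cb}|\le P_{cb}$, the definition of $y_b$, and (1),
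$$s(Y')\ \ge\ \frac\delta\sigma\sum_{c,b}Q_{cb}\langle z_c\otimes u_c,y_b\rangle=\frac\delta\sigma\sum_b\|y_b\|^2=\delta\sigma\ \ge\ \delta^2s(Y).$$

*Frobenius norm.* Expanding $y_b$ gives
$$\sigma Y'_{cb}=\sum_a(ZZ^T)_{ca}\,M_{ca}Q_{ab}M_{cb}.$$
Fix $c$. The matrix $(M_{ca}Q_{ab}M_{cb})_{a,b}$ is entrywise dominated by $\Lambda_cP\Lambda_c$, so its norm is at most $\lambda$ by (F3). Hence row $c$ of $\sigma Y'$ is at most $\lambda$ times as long as row $c$ of $ZZ^T$. Summing squares over $c$ gives $\sigma\|Y'\|_F\le\lambda\|ZZ^T\|_F=\lambda\|Y\|_F$. Now apply (1). ∎

**Lemma 5.2.** *For every integer $j\ge1$, we have $\lambda\ge\delta^{j+2}n^{-1/(2j)}$.*

*Proof.* Take $\phi$ from (F4), and let $Y_0=\phi\phi^T$. Then $\|Y_0\|_*=\|Y_0\|_F=s(Y_0)=1$. Apply Lemma 5.1 repeatedly to get $Y_1,\dots,Y_j$. We have $s(Y_i)\ge\delta^{2i}$, and therefore
$$\|Y_j\|_F\le\prod_{i=0}^{j-1}\frac{\lambda}{\delta^{2i+1}}=\lambda^j\delta^{-j^2}.$$
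Since $\|P\|_F\le\sqrt n$, Cauchy–Schwarz gives
$$\delta^{2j}\le s(Y_j)\le\|P\|_F\|Y_j\|_F\le\sqrt n\,\lambda^j\delta^{-j^2}.$$
Rearrange and take $j$th roots. ∎

We now replace the weights $\Lambda_c$ by a threshold.

**Lemma 5.3.** *With $t$ and $\beta$ as in Theorem 4.1, every $\tau$-supported $P$ has a center $c$ with*
$$\|P[N_t(c)]\|\ \ge\ \tfrac18\sqrt t\,n^{-1/(2k)}\|P\|=4\sqrt\beta\,\|P\|.$$

*Proof.* We may assume $\|P\|=1$. Let $\eta=\max_c\|P[N_t(c)]\|$.

*The case $t=\tau^{4k+4}$.* Let $\nu=n^{-1/(4k)}$, and let $p$ be the least positive integer for which $x:=t^{p/2}\le\nu/4$. Minimality gives $x>\sqrt t\,\nu/4$. Apply Lemma 5.2 with $u_a=v_a^{\otimes p}$, $\delta=\tau^p$ and $j=2k$. Since $\delta^{j+2}=x$, we get $\lambda\ge x\nu$.

Split $\Lambda_c=\Lambda'+\Lambda''$ into its parts inside and outside $N_t(c)$. Then $\|\Lambda'\|\le\|\Lambda_c\|\le1$ and $\|\Lambda''\|\le t^p=x^2$. The identity
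$$\Lambda_cP\Lambda_c=\Lambda'P\Lambda'+\Lambda'P\Lambda''+\Lambda''P\Lambda_c$$
shows that $\lambda\le\eta+2x^2$. Hence
$$\eta\ge x(\nu-2x)\ge x\nu/2\ge\sqrt t\,\nu^2/8.$$

*The case $k=2$, $t=\tau^2/2$.* Take $\phi$ from (F4), and let $f_a=\sum_bP_{ab}\phi_b\,\mathrm{sgn}(G_{ab})\,v_b$. Then $\|f_a\|\ge\langle f_a,v_a\rangle\ge\tau\phi_a$, so
$$\tau^2\le\sum_a\|f_a\|^2\le\sum_{a,b,c}\phi_cP_{ca}P_{ab}\phi_b\,|G_{cb}|.$$
The terms with $b\notin N_t(c)$ total at most $t\,\phi^TP^2\phi=t$. In every other nonzero term, both $a$ and $b$ lie in $N_t(c)$. Writing $P_c$ for column $c$ of $P$, those terms total at most $\sum_c\phi_c\|P_c\|\,\eta$. Now $P_c$ is also a column of $P[N_t(c)]$, so $\|P_c\|\le\eta$. Since $\sum_c\phi_c\le\sqrt n$, we get $t=\tau^2-t\le\eta^2\sqrt n$. Thus $\eta\ge\sqrt t\,n^{-1/4}$. ∎

**Lemma 5.4.** *Let $h=\mathrm{Round}(F)$ and $\mathrm{vol}(F)=\sum_{a,b}F_{ab}$. Then*
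$$\sum_{a,b:\ h(a)=h(b)}F_{ab}\ \ge\ \frac\beta4\,\mathrm{vol}(F).$$

*Proof.* Let $P_{ab}=F_{ab}/\sqrt{d_ad_b}$, with zero rows and columns where $d_a=0$. Let $U$ be the set of vertices still free at the end of the round.

Fix $c$, and let $T=U\cap N_t(c)$. When $c$ was processed, every vertex of $T$ entered $S$ and was removed. Order $T$ by time of removal. Then $\sum_{b\in T,\,b\succ a}F_{ab}<\beta d_a$ for each $a\in T$. For any vector $x$, with sums over $a\prec b$ in $T$,
$$|x^TP[T]x|\le2\Big(\sum F_{ab}\frac{x_a^2}{d_a}\Big)^{1/2}\Big(\sum F_{ab}\frac{x_b^2}{d_b}\Big)^{1/2}\le2\sqrt\beta\,\|x\|^2.$$
So $\|P[U\cap N_t(c)]\|\le2\sqrt\beta$ for every $c$. Lemma 5.3, applied to $P[U]$, gives $\|P[U]\|\le1/2$.

Testing $P[U]$ on the vector $(\sqrt{d_a})_a$ gives $\sum_{a,b\in U}F_{ab}\le\mathrm{vol}(F)/2$. Every other nonzero entry of $F$ lies in the row or column of a claimed vertex. The claimed vertices therefore have total degree at least $\mathrm{vol}(F)/4$. By Step 2(b), each claimed $a$ has weight at least $\beta d_a$ inside its bucket. ∎

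*Proof of Theorem 4.1.* The center property holds by construction. By Lemma 5.4, the number of pairs left after $L$ rounds is at most $\binom n2(1-\beta/4)^L<1$. This proves recall.

For precision, a bucket $S$ lies in some $N_t(c)$. The vector $w=\sum_{a\in S}\mathrm{sgn}(G_{ca})v_a$ satisfies $\|w\|\ge\langle w,v_c\rangle\ge t|S|$. So
$$\sum_{a,b\in S}|G_{ab}|\ge\|w\|^2\ge t^2|S|^2.$$
Terms below $t^2/2$ contribute at most $t^2|S|^2/2$, and each other term is at most $1$. ∎

## 6. Implementing WHELP

A direct implementation may inspect each uncovered pair once per center. We avoid this by the degree-based edge sampling of Spielman and Teng [17].

**Theorem 6.1.** *Given the entries of $G$ of magnitude at least $t$, one can compute $2L$ maps with the three properties of Theorem 4.1 in time $O(t^{-3}n^{3/k}m_t\log^2n)$, with probability at least $1-1/n$.*

*Proof.* Let $\xi=\beta/16$ and $r=\lceil C\xi^{-2}\ln n\rceil$ for a large constant $C$. In each round, keep each uncovered pair independently with probability $p_{ab}=\min\{1,r/\min(d_a,d_b)\}$, and give it weight $1/p_{ab}$. Run Round on the resulting matrix $\tilde F$, using its own degrees. Then delete the covered pairs from $F$.

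Ignore isolated vertices, and let $D=\mathrm{diag}(d_a)$ hold the degrees of $F$. The matrix $E=D^{-1/2}(\tilde F-F)D^{-1/2}$ is a sum of independent, symmetric, mean-zero matrices, one for each pair with $p_{ab}<1$. Each has norm at most $1/(p_{ab}\sqrt{d_ad_b})\le1/r$. The sum of their expected squares is diagonal. Its $a$th entry has at most $d_a$ terms, each at most $1/(p_{ab}d_ad_b)\le1/(rd_a)$.

The matrix Bernstein inequality [18] bounds $\Pr[\|E\|\ge\xi]$ by $2n\exp(-\xi^2/(2V+2R\xi/3))$, where $R$ bounds the norms of the summands and $V$ is the norm of the sum of their expected squares. Here $R,V\le1/r$, so $\|E\|\le\xi$ except with probability $n^{-10}$.

In that event, $|1_S^T(\tilde F-F)1_S|\le\xi\sum_{a\in S}d_a$ for every set $S$. Apply this to $[n]$ and to each bucket. By Lemma 5.4, the round covers at least a fraction $\beta(1-\xi)/4-\xi\ge\beta/8$ of $F$. So $2L$ rounds suffice.

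Store each sampled pair at an endpoint of smaller $F$-degree. A vertex stores at most $r$ pairs in expectation. By a Chernoff bound, all vertices store at most $2r$, except with probability $n^{-10}$. The subgraph on any $S\subseteq N_t(c)$ can then be built and peeled in time $O(r|N_t(c)|)$. A round costs $O(rm_t)$, and the total is $O(Lrm_t)$.

Finally, if $\beta<1/n$, then $r\ge n$ and nothing is random. Otherwise there are $O(n\log n)$ rounds, and a union bound applies. ∎

**Approximate lists:** Lemma 5.4 only needs the list used for $c$ to contain $N_t(c)$. Lists that also contain some $(t/4)$-similar vectors, as WHIMP's do, give centers that are $(t/4)$-similar.

**Starting from raw vectors:** For signed inputs, the lists can be computed by [10, 11, 12]. We do not claim an almost linear construction from the vectors alone. By recall and precision, such a construction would find a planted correlated pair among random vectors of polylogarithmic dimension in almost linear time. This is the light bulb problem, for which no such algorithm is known.

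## 7. Hard instances

Both instances use isoperimetry of the cube, as do lower bounds for hashing and similarity joins [7, 19]. Let $\Delta$ be Hamming distance and $\mu$ the uniform measure on $\{0,1\}^d$. Draw $x$ uniformly, and obtain $y$ by flipping each bit independently with probability $\varepsilon\le1/2$. The two-function hypercontractivity theorem [20, §10.1] gives, for all sets $S,S'$,
$$\Pr[x\in S,\ y\in S']\le(\mu(S)\mu(S'))^{1/(2-2\varepsilon)}\le(\mu(S)\mu(S'))^{(1+\varepsilon)/2}.\tag{2}$$
By Markov's inequality, $\Delta(x,y)\le2\varepsilon d$ with probability at least $1/2$. By Hoeffding's inequality, a ball of radius $d/4$ has measure at most $e^{-d/8}$.

*Proof of Theorem 4.2(a).* Let $n=2^d$ and $q=t^{4/d}$. Put $g_0=(1,0)$, $g_1=(q,\sqrt{1-q^2})$ and $v_x=g_{x_1}\otimes\dots\otimes g_{x_d}$. Then $G_{xy}=t^{4\Delta(x,y)/d}$. So $t$-similarity means $\Delta\le d/4$, and $\tau$-similarity means $\Delta\le\alpha d/4$.

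Take a spanner with $K$ edges, and let $S_c$ be the closed neighborhood of $c$ in it. Then $\mu(S_c)\le e^{-d/8}$, and every $\tau$-similar pair lies in some $S_c$. With $\varepsilon=\alpha/8$, inequality (2) gives
$$\frac12\le\sum_c\mu(S_c)^{1+\varepsilon}\le e^{-\alpha d/64}\,\frac{2K+n}{n}.$$
The claim follows because $64\ln2<45$. ∎

*Proof of Theorem 4.2(b).* Let $n=2^{d+1}$. For each $x$, let $\chi_x=((-1)^{x_i})_{i\le d}$, and take the two unit vectors
$$v_x^{\pm}=\Big(\pm\sqrt{1/3},\ \sqrt{2/(3d)}\;\chi_x\Big).$$
Then $\langle v_x^+,v_y^-\rangle=(1-4\Delta(x,y)/d)/3$. This is at least $0.2$ when $\Delta\le d/10$, and negative when $\Delta>d/4$.

Take a graph with $K$ edges as in the statement. Let $S_c^+,S_c^-\subseteq\{0,1\}^d$ index the two parts of the closed neighborhood of $c$. The part whose sign is opposite to that of $c$ has measure at most $e^{-d/8}$. With $\varepsilon=1/20$, inequality (2) and the AM–GM inequality give
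$$\frac12\le\sum_c\big(\mu(S_c^+)\mu(S_c^-)\big)^{(1+\varepsilon)/2}\le e^{-d/320}\sum_c\frac{\mu(S_c^+)+\mu(S_c^-)}2=e^{-d/320}\,\frac{2K+n}{n}.$$
The claim follows because $320\ln2<222$. ∎

**The dependence on $\tau$:** Some factor polynomial in $1/\tau$ is also necessary. Take the standard and Hadamard bases of $\mathbb R^D$, with $D$ a power of two and $\tau=D^{-1/2}$. The nonzero inner products between distinct vectors form a complete bipartite graph. It has no triangles, so a spanner needs every edge. Mutually orthogonal copies force $n/(2\tau^2)$ edges for every $t>0$. We do not know whether the factor $t^{-1}$ in Theorem 4.1 can be replaced by $\tau^{-2}$ for all $k$.
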